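# Maurer's Concentration Inequalities without the Entropy Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Maurer's concentration inequalities for bounded functions of independent variables. The hypothesis is that the sum of squared one-sided differences is bounded by a constant, or in terms of the function itself. The lower tail bounds also require each difference to be at most one. A single weighted Cauchy-Schwarz estimate replaces the tensorisation of entropy, the modified logarithmic Sobolev inequality and the Herbst argument. The proof yields Maurer's constants for the upper tails and the sharper constants of Boucheron, Lugosi and Massart for the lower tails.

## 1 Introduction

Let $Z$ be a bounded function of independent variables. For each variable, take the largest decrease of $Z$ that can be produced by changing that variable alone, and let $\Delta_+$ be the sum of the squares of these decreases. Maurer [11] showed that a uniform bound on $\Delta_+$ gives a sub-Gaussian upper tail and, if the decreases are at most one, a lower tail of Bernstein type. He also treated self-bounding functions, for which $\Delta_+\le Z$. His applications include travelling salesman tours and eigenvalues of random matrices.

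The proofs known to us ([11], [3], [12] and Chapter 6 of [4]) all use the entropy method, developed in [9], [10] and [2]. They take three steps before the final use of Markov's inequality. A tensorisation theorem bounds the entropy of $e^{\lambda Z}$ by a sum of conditional entropies. Each of these is estimated through a variational formula or, in [12], a fluctuation formula. The resulting differential inequality, which involves both the log-Laplace transform $\psi$ and its derivative, is then solved by the Herbst argument. For the sharper lower tails in [3], this last step uses comparison results for differential inequalities.

The proof given here needs none of these steps, because it bounds $\psi'$ directly. We resample each variable with probability $s$, differentiate in $s$ by the product rule, and apply the Cauchy-Schwarz inequality. What remains is to integrate the reciprocal of a linear function. The same estimate serves for both tails and both of Maurer's theorems.

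Bounding $\psi'$ by interpolation is an established idea. It underlies the covariance representations of Bobkov, Götze and Houdré [1] and of Houdré and Privault [8], and it gives a very short proof of Gaussian concentration (see [7]). On general product spaces the closest work is the method of exchangeable pairs of Chatterjee [5] and of Paulin, Mackey and Tropp [14]. The latter obtain Efron-Stein type inequalities without entropy, with some loss in the constants, and note that their approach allows one-sided differences for scalar functions. The use of Cauchy-Schwarz along a semigroup is familiar from Otto and Villani [13], and our key estimate resembles the transportation-information inequalities of [6].

What we have not found in earlier work is the choice of weight in the Cauchy-Schwarz step. It makes the interpolation work for one-sided differences without any loss in the constants. The tail bounds themselves are not new.

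Section 2 states the theorems and proves the key estimate. Section 3 applies it to obtain the theorems, and the appendix contains the routine Chernoff calculation. No result from the papers cited above is used in the proofs.

## 2 Main Results

Let $(\Omega,\mu)$ be the product of probability spaces $(\Omega_k,\mu_k)$, $1\le k\le n$, with expectation $E$. For $\mathbf x\in\Omega$ and $y\in\Omega_k$, let $\mathbf x_{y,k}$ be $\mathbf x$ with its $k$-th coordinate replaced by $y$. Fix a bounded measurable function $Z$ on $\Omega$ and put

$$
\Big(\inf_k Z\Big)(\mathbf x)=\inf_{y\in\Omega_k}Z(\mathbf x_{y,k}),\qquad D_k=Z-\inf_k Z,\qquad \Delta_+=\sum_{k=1}^n D_k^2 .
$$

As in [11], the infima are taken to be measurable. We use only that $D_k$ is bounded, measurable and nonnegative, and that $Z-D_k$ does not depend on $x_k$.

**Theorem 1** *Suppose that $\Delta_+\le v$ for a constant $v>0$. Then for $t>0$*

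$$
\Pr\{Z-E[Z]\ge t\}\le\exp\left(\frac{-t^2}{2v}\right). \tag{1}
$$

*If also $D_k\le 1$ for all $k$, then*

$$
\Pr\{E[Z]-Z\ge t\}\le\exp\left(\frac{-t^2}{2(v+t/6)}\right). \tag{2}
$$

Letting $v$ decrease to $\|\Delta_+\|_\infty$ gives Theorem 1 of [11], with $t/6$ in place of the $t/3$ found there.

**Theorem 2** *Suppose that $\Delta_+\le aZ+b$, where $a>0$, $b\ge0$ and $v:=aE[Z]+b>0$. Then for $t>0$*

$$
\Pr\{Z-E[Z]\ge t\}\le\exp\left(\frac{-t^2}{2v+at}\right). \tag{3}
$$

*If also $D_k\le 1$ for all $k$, then*

$$
\Pr\{E[Z]-Z\ge t\}\le\exp\left(\frac{-t^2}{2v+(1/3-a)_+\,t}\right). \tag{4}
$$

Here $x_+=\max\{x,0\}$. In the excluded case $v=0$ the function $Z$ is almost surely constant.

The case $a=1$, $b=0$ is Theorem 2 of [11]. Theorem 13 of [11] allows any $a>0$, with $b=0$, and has the denominator $2\max\{1,a\}E[Z]$ in the lower tail. This also follows: since $Z\ge0$, only $t\le E[Z]$ matters, and for such $t$ the denominator in (4) is no larger. The improved constants in (2) and (4) are due to Boucheron, Lugosi and Massart [3].

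We now set up the interpolation. Let $E_k$ integrate out the $k$-th coordinate,

$$
(E_kf)(\mathbf x)=\int f(\mathbf x_{y,k})\,d\mu_k(y).
$$

By Fubini's theorem these operators commute, their product is $E$, and they are symmetric, that is, $E[f\,E_kg]=E[g\,E_kf]$. This is our only use of independence.

**Definition 3** *For $s\in[0,1]$ define the averaging operators*

$$
T_k=(1-s)I+sE_k,\qquad P=\prod_{j=1}^nT_j,\qquad P_k=\prod_{j\ne k}T_j ,
$$

*whose dependence on $s$ is suppressed. For a sign $\varepsilon\in\{1,-1\}$ and $\lambda>0$ define*

$$
\psi(\lambda)=\ln E\big[e^{\varepsilon\lambda(Z-E[Z])}\big],\qquad F=\frac{e^{\varepsilon\lambda Z}}{E[e^{\varepsilon\lambda Z}]},\qquad m(s)=E[F\,PZ].
$$

The sign selects the tail, and $P$ resamples each coordinate independently with probability $s$. The function $m$ is a polynomial. Since $P=I$ at $s=0$ and $P=E$ at $s=1$,

$$
\psi'(\lambda)=\varepsilon\big(E[FZ]-E[Z]\big)=\varepsilon\big(m(0)-m(1)\big). \tag{5}
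$$

It therefore suffices to bound $m'$.

**Proposition 4** *If $\varepsilon=1$, put $\gamma=\lambda$. If $\varepsilon=-1$, assume that $\lambda<4$ and $D_k\le1$ for all $k$, and put $\gamma=\lambda/(1-\lambda/4)$. Then there is a continuous function $J\ge0$ on $[0,1]$ such that*

$$
-\varepsilon\, m'(s)\le\sqrt{E[F\,P\Delta_+]}\,\sqrt{J(s)}\qquad\text{and}\qquad\int_0^1J(s)\,ds\le\gamma^2E[F\Delta_+]. \tag{6}
$$

**Proof.** Put

$$
u_k=\big(\varepsilon(F-E_kF)\big)_+,\qquad J(s)=\sum_kE\left[\frac{u_k^2}{T_kF}\right].
$$

The function $J$ is continuous because $F$ is bounded and bounded away from zero. The product rule, the identity $(I-E_k)Z=(I-E_k)D_k$ and symmetry give

$$
-m'(s)=\sum_kE\big[F\,P_k(I-E_k)Z\big]=\sum_kE\big[(F-E_kF)\,P_kD_k\big].
$$

Now use $P_kD_k\ge0$, and then the Cauchy-Schwarz inequality with weight $T_kF$:

$$
-\varepsilon\,m'(s)\le\sum_kE[u_k\,P_kD_k]\le\Big(\sum_kE\big[(T_kF)(P_kD_k)^2\big]\Big)^{1/2}\sqrt{J(s)}.
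$$

Since $P_k$ is an average, $(P_kD_k)^2\le P_k(D_k^2)$. By the symmetry of $T_k$, the sum in parentheses is thus at most

$$
\sum_kE\big[F\,T_kP_k(D_k^2)\big]=E[F\,P\Delta_+].
$$

This proves the first inequality.

For the second, note that $Fe^{-\varepsilon\lambda D_k}$ does not depend on $x_k$. It is a lower bound for $F$ if $\varepsilon=1$ and an upper bound if $\varepsilon=-1$, so it bounds $E_kF$ in the same way. At any point where $u_k>0$, the ratio $r=(E_kF)/F$ therefore lies between $1$ and $e^{-\varepsilon\lambda D_k}$, and

$$
\int_0^1\frac{u_k^2}{T_kF}\,ds=F\int_0^1\frac{(r-1)^2}{1+s(r-1)}\,ds=F\,(r-1)\ln r\le F\,\lambda D_k\,\big|e^{-\varepsilon\lambda D_k}-1\big| .
$$

The last expression is at most $\gamma^2FD_k^2$. For $\varepsilon=1$ this follows from $1-e^{-x}\le x$. For $\varepsilon=-1$ it follows from $\lambda D_k\le\lambda$ and

$$
\frac{e^x-1}{x}=\sum_{j\ge0}\frac{x^j}{(j+1)!}\le\sum_{j\ge0}(j+1)\Big(\frac x4\Big)^j=\frac1{(1-x/4)^2}\qquad(0<x<4),
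$$

where $4^j\le(j+1)\,(j+1)!$ holds by induction, since $(j+2)^2\ge4(j+1)$. Taking expectations and summing over $k$ completes the proof. ■

The weight $T_kF$ supplies exactly the factor of $P$ that was removed by differentiation. All the $D_k^2$ are then averaged against the same measure and can be added up to $\Delta_+$. Using the more obvious weight $F$, together with $F\le T_kF/(1-s)$, would cost a factor $\int_0^1(1-s)^{-1/2}ds=2$ in the exponent of (1).

## 3 Applications

We apply Proposition 4 under each of the two hypotheses on $\Delta_+$. In both cases we use the second part of (6) through Jensen's inequality, in the form

$$
\int_0^1\sqrt{J(s)}\,ds\le\gamma\sqrt{E[F\Delta_+]}. \tag{7}
$$

The following version of Chernoff's bound, proved in the appendix, turns the resulting estimates of $\psi'$ into tail bounds.

**Lemma 5** *Let $v>0$ and $\kappa\ge0$. Suppose that $(1-\kappa\lambda)\psi'(\lambda)\le\lambda v$ for all $\lambda>0$ with $\kappa\lambda<1$. Then for $t>0$*

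$$
\Pr\{\varepsilon(Z-E[Z])\ge t\}\le\exp\left(\frac{-t^2}{2v+4\kappa t/3}\right).
$$

### 3.1 Uniform Bounds

**Proof of Theorem 1.** Both $E[F\,P\Delta_+]$ and $E[F\Delta_+]$ are at most $v$, so (5), (6) and (7) give

$$
\psi'(\lambda)\le\sqrt v\int_0^1\sqrt{J(s)}\,ds\le\gamma v.
$$

For $\varepsilon=1$, Lemma 5 with $\kappa=0$ gives (1). For $\varepsilon=-1$, Lemma 5 with $\kappa=1/4$ gives (2). ■

### 3.2 Self-Bounding Functions

**Proof of Theorem 2.** Let

$$
w(s)=a\,m(s)+b=E[F\,P(aZ+b)].
$$

By hypothesis $w(s)\ge E[F\,P\Delta_+]$. Since $aZ+b\ge0$ and $P$ preserves expectations, also $w(s)\ge v\inf F>0$. Put $p=\sqrt{w(0)}$ and $q=\sqrt{w(1)}$. By (5),

$$
q^2=v,\qquad p^2=v+\varepsilon a\,\psi'(\lambda).
$$

Under the assumptions of Proposition 4, (6) gives $-\varepsilon(\sqrt w)'\le\frac a2\sqrt J$. Integrating and using (7), we get $\varepsilon(p-q)\le a\gamma p/2$. Multiplication by $(p+q)/a$ yields

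$$
\psi'(\lambda)\le\gamma\,\frac{p^2+pq}{2}\le\gamma\,\frac{3p^2+q^2}{4}=\gamma\Big(v+\frac{3\varepsilon a}{4}\psi'(\lambda)\Big). \tag{8}
$$

For $\varepsilon=1$ this is the hypothesis of Lemma 5 with $\kappa=3a/4$, and (3) follows.

For $\varepsilon=-1$ and $\lambda<4$, inequality (8) reads

$$
\Big(1-\frac\lambda4\Big)\psi'(\lambda)\le\lambda\Big(v-\frac{3a}4\psi'(\lambda)\Big).
$$

We have $\psi'\ge0$, because $\psi$ is convex and $\psi'(0)=0$. So the inequality also holds for $\lambda\ge4$, where its left side is nonpositive and its right side is $\lambda(3p^2+q^2)/4>0$. Rearranging, and using $\psi'\ge0$ again, we obtain the hypothesis of Lemma 5 with $\kappa=(1-3a)_+/4$. This gives (4). ■

## Appendix

**Proof of Lemma 5.** The hypothesis says that $\psi'(\lambda)\le\tau(\lambda):=v\lambda/(1-\kappa\lambda)$. The function $\tau$ is increasing, with inverse $u\mapsto u/(v+\kappa u)$. Take $\lambda=t/(v+\kappa t)$, so that $\kappa\lambda<1$ and $\tau(\lambda)=t$. Since $\psi(0)=0$, the formula for the integral of an inverse function and the Cauchy-Schwarz inequality give

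$$
\lambda t-\psi(\lambda)\ge\lambda t-\int_0^\lambda\tau(x)\,dx=\int_0^t\frac{u\,du}{v+\kappa u}\ge\frac{\big(\int_0^tu\,du\big)^2}{\int_0^tu(v+\kappa u)\,du}=\frac{t^2}{2v+4\kappa t/3}.
$$

By Markov's inequality the probability in question is at most $e^{\psi(\lambda)-\lambda t}$. ■
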